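\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,bm}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\one}{\bm{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mte}{\mathrm{MTE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{{\bf\Large Stopping by goodness of fit: an asymptotically complete class of rules for symmetric sequential multiple testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Bartroff asked whether optimal sequential procedures for different multiple testing error metrics must look different asymptotically. We study this question for any number~$J$ of independent i.i.d.\ streams with simple hypotheses and a common stopping time. We assume that the information numbers are bounded away from~$0$ and that the log-likelihood ratios satisfy a light-tail condition covering the normal and bounded cases. Suppose first that the streams are of one kind and the number of signals is known. We give a randomized rule that draws a sample size from a distribution~$F$ with mean~$n$ and stops when a goodness-of-fit check is passed. It can reproduce exactly the law of the decision of \emph{every} permutation symmetric procedure whose sample size has law~$F$, and its expected sample size is at most $n+O(\sqrt{n\log n})$, uniformly in~$J$. These rules therefore attain the minimax sample size to first order for every symmetric error metric, including FDR/FNR, pFDR/pFNR and generalized familywise error rates. With $K$ kinds of streams, and prior information and procedures that are symmetric within each kind, a similar rule inflates no decision probability by more than a factor $1+1/n$. Its extra cost is $O(\sqrt{n\log(Kn)}+\log K)$, where $n$ is now the largest expected sample size. The term $\sqrt{n\log K}$ cannot be improved.
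\end{abstract}

\section{Introduction}

Anyone who tests many hypotheses at once must decide how to count errors. The familywise error rate (FWE) and its generalizations, the false discovery rate (FDR) of \citet{BH95} and the positive FDR (pFDR) of \citet{Storey02} are all in use, and each has a type~2 counterpart. With a fixed sample, this choice affects the experiment only through its size. With sequential data it seems to affect much more, because each metric suggests its own criterion for when to stop. We show that, to first order and under the conditions below, the sequential case behaves like the fixed-sample case.

Sequential multiple testing takes several forms. The data streams may be stopped one by one \citep{BS14,BS20,XF23} or all together \citep{DB12,SF17}, while in online testing it is the hypotheses that arrive in sequence \citep{JM18}. We treat $J$ streams that are stopped together.

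The optimality theory for this form has been built largely one metric at a time. \citet{SF17} proved that their gap and gap-intersection rules are first-order optimal for FWE control when the number of false nulls (``signals'') is known or bounded. For generalized error rates, \citet{SF19} needed different rules. \citet{HB21} showed that the gap and gap-intersection rules remain optimal for all metrics lying between two multiples of FWE, provided that $J=o(|\log(\alpha\wedge\beta)|^{1/4})$, where $\alpha$ and $\beta$ are the error levels. They left open whether optimal procedures for different metrics must differ asymptotically. Since then, \citet{LS26} have shown for fixed~$J$ that several of these rules are optimal up to a bounded term, and \citet{Xing26} has allowed more than two hypotheses per stream. For large~$J$ the agreement between metrics breaks down. \citet{RDB23} showed in a two-group model with fixed levels that the sample size of the gap rule, with He and Bartroff's threshold, diverges with~$J$, whereas that of a rule designed for FDR stays bounded.

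We show that one family of stopping rules nevertheless serves all symmetric metrics, however large $J$ is. These rules use no loss function and no measure of the risk of a wrong decision. They sample for a planned time, and then stop if the histogram of the $J$ log-likelihood ratios passes a goodness-of-fit check. Throughout we assume independent i.i.d.\ streams satisfying condition~\eqref{A} below. Our main results are as follows.
\begin{enumerate}[(a)]
\item Suppose all streams have the same pair of hypotheses and the number of signals is known. For each distribution~$F$ with mean~$n$, one stopping rule reproduces exactly the decision law of every symmetric procedure whose sample size has law~$F$. Its extra cost is $O(\sqrt{n\log n})$, with no dependence on~$J$ (Theorem~\ref{thm:m}).
\item Suppose there are $K$ groups of such streams, and the prior information is symmetric within groups. Then the same holds with each decision probability inflated by a factor of at most $1+1/n$, at extra cost $O(\sqrt{n\log(Kn)}+\log K)$. Here $F$ may depend on the set of signals and $n$ is its largest mean (Theorem~\ref{thm:P}). When $K=J$ no symmetry is required.
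\item The term $\sqrt{n\log K}$ is sharp for normal streams. When $\log K$ is of order~$n$, different metrics can require different stopping rules even to first order (Theorem~\ref{thm:sharp}).
\end{enumerate}
No comparison with FWE is assumed, and the error levels need not tend to~$0$. The metric still determines the planned sample size and, in general, the terminal decision.

Several ideas come from earlier work. Result~(a) is a comparison of experiments in the sense of \citet{Blackwell53}. See \citet{Greenshtein96} for sequential experiments, and \citet{MPST21} for comparisons of large samples by large deviation estimates. Lemma~\ref{lem:perm} is an uncentered variant of a bound of \citet{HNW24}, and we prove it by their method; a related calculation appears in the broken sample problem \citep{BH05}. Discarding an unsatisfactory batch and trying again is the repeat-request scheme analyzed by \citet{Forney68}. For one pair of hypotheses, \citet{LJ16} showed that tests of almost fixed length attain the sequential error exponents. To our knowledge, the new ingredients are the nearly independent regeneration of data in Proposition~\ref{prop} and its use to imitate all competing procedures with one stopping rule.

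Section~\ref{sec:setup} gives the set up and outlines the argument, and Section~\ref{sec:regen} proves the regeneration result. Section~\ref{sec:m} treats a known number of signals and Section~\ref{sec:P} treats bounds on that number and other prior information. In each, the general theorem comes first and its applications follow. Section~\ref{sec:sharp} proves the lower bound, and Section~\ref{sec:disc} discusses limitations.

\section{Set up and summary of our approach}\label{sec:setup}

\subsection{Notation and assumptions}

There are $J\ge2$ independent streams, indexed by $[J]=\{1,\ldots,J\}$. The observations in stream~$j$ are i.i.d.\ with density $f_0^j$ (noise) or $f_1^j$ (signal), and these two laws are known and mutually absolutely continuous. Let $\lambda^j(n)$ be the log-likelihood ratio of $f_1^j$ to $f_0^j$ after $n$ observations. We write $P_A$ and $E_A$ when the set of signals is $A\subseteq[J]$. Prior information is a class~$\mP$ of possible signal sets, such as
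\[
\mP_m=\{A:|A|=m\}\quad\text{or}\quad\mP_{\ell,u}=\{A:\ell\le|A|\le u\}.
\]

Let $\psi_j(\theta)=\log E_\emptyset\exp\{\theta\lambda^j(1)\}$. The Kullback--Leibler numbers of stream~$j$ are $I_0^j=-\psi_j'(0)$ and $I_1^j=\psi_j'(1)$. We assume that, for some constants $\eta,\sigma>0$ and all~$j$,
\begin{equation}\label{A}
I_0^j\wedge I_1^j\ge\eta,\qquad \psi_j\text{ is finite on }\mathbb{R},\qquad \psi_j''\le\sigma^2 .
\end{equation}
This holds for tests of a normal mean whose effect sizes are bounded away from $0$ and~$\infty$. The last two conditions also hold whenever the $\lambda^j(1)$ are uniformly bounded. The letters $C$ and $c$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $\eta$ and~$\sigma$ and may change from line to line.

The streams are partitioned into $K$ \textit{groups}, and streams in one group have the same pair of densities. Let $\Gamma$ be the set of permutations of~$[J]$ that preserve every group. We assume that $\mP$ is invariant under~$\Gamma$, and we call a function of the data \textit{symmetric} if it is invariant under~$\Gamma$. The choice $K=J$ is always available, and makes every symmetry requirement vacuous.

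A \textit{procedure} $(T,D)$ consists of a stopping time $T\ge1$, almost surely finite under each $A\in\mP$, and a set $D\subseteq[J]$ of rejected nulls chosen at time~$T$. Both may use auxiliary randomization. The procedure is \textit{symmetric} if permuting the streams by $\pi\in\Gamma$ changes the conditional law of $(T,D)$ given the data into that of $(T,\pi D)$.

Let $V=|D\setminus A|$, $W=|A\setminus D|$ and $R=|D|$. A \textit{symmetric metric} is a pair
\[
\mte_{i,A}=E_AL_i(A,D),\quad i=1,2,
\]
with finite losses $L_i\ge0$ such that $L_i(\pi A,\pi d)=L_i(A,d)$ for $\pi\in\Gamma$. FDR and the false non-discovery rate (FNR) have $L_1=V/(R\vee1)$ and $L_2=W/((J-R)\vee1)$. Other examples are $P(V\ge k)$, $EV$, the probability that $V/(R\vee1)$ exceeds a given value, and their type~2 versions. Let $\Delta(\alpha,\beta)$ be the class of procedures with $\mte_{1,A}\le\alpha$ and $\mte_{2,A}\le\beta$ for all $A\in\mP$. The minimax sample size is
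\[
N^*(\alpha,\beta)=\inf_{(T,D)\in\Delta(\alpha,\beta)}\ \max_{A\in\mP}E_AT .
\]
We use the same notation for pFDR/pFNR, where the constraints are
\begin{equation}\label{pfdr}
E_A\frac{V}{R\vee1}\le\alpha P_A(R>0),\qquad E_A\frac{W}{(J-R)\vee1}\le\beta P_A(R<J),
\end{equation}
and both probabilities must be positive.

Any procedure can be made symmetric by relabeling the streams with a uniformly random element of~$\Gamma$. This averages the expected sample size, the expected losses and both sides of \eqref{pfdr} over the orbit of~$A$. Hence $N^*(\alpha,\beta)$ is unchanged if the infimum is restricted to symmetric procedures.

\subsection{Summary of our approach}

A \textit{batch of size $t$} consists of $t$ observations from every stream. Let $x_j$ be the log-likelihood ratio of stream~$j$ within the batch, rounded to the nearest integer with ties going toward~$0$. A candidate signal set~$B$ splits each group into its members inside and outside~$B$, giving at most $2K$ nonempty \textit{blocks}. For a block~$b$, let $N_b(x)$ be the number of $j\in b$ with $x_j=x$, and let $g_b(x)=P_B(x_j=x)$ for $j\in b$. Define the weighted Pearson statistics
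\[
Q_b=\sum_{x\in\mathbb{Z}}\frac{1}{1+x^2}\cdot\frac{(N_b(x)-|b|g_b(x))^2}{|b|g_b(x)},\qquad Q(B)=\sum_bQ_b,
\]
with $0/0=0$. The batch \textit{fits $B$ at level $\gamma$} if $Q(B)\le8K/\gamma$. Since $\sum_x(1+x^2)^{-1}<4$, we have $E_BQ(B)\le8K$, and so
\begin{equation}\label{fit}
P_B(\text{the batch fits $B$ at level $\gamma$})\ge1-\gamma .
\end{equation}

Suppose a competing procedure stops by time~$t$ only when its data are favorable in some way that depends on its metric. We take a batch slightly larger than~$t$ and use it to generate an artificial batch of size~$t$ with exactly the right law. The key fact is that, if our batch fits, the symmetric features of the artificial batch are almost independent of our batch. So we can keep generating artificial batches from the same real one until the competitor stops on one of them, and then report its decision. The competitor's selection of favorable data thus takes place after sampling has ended, and our stopping rule does not need to know what is being selected.

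\section{Regenerating the data}\label{sec:regen}

For a Markov kernel~$M$ we write $M\vphi(\bx)=\int\vphi(\mathbf{y})M(\bx,d\mathbf{y})$.

\begin{proposition}\label{prop}
Assume \eqref{A}. There is $C_0=C_0(\eta,\sigma)$ with the following property. For an integer $t\ge1$ and $\gamma\in(0,1/2]$, put
\[
t^+(\gamma)=t+\big\lceil C_0(\sqrt{t\Lambda}+\Lambda)\big\rceil,\qquad\Lambda=\log(Kt/\gamma).
\]
Then there is a Markov kernel~$M$ from batches of size $t^+(\gamma)$ to batches of size~$t$ such that:
\begin{enumerate}[(1)]
\item $E_AM\vphi=E_A\vphi$ for all $A\subseteq[J]$ and all bounded~$\vphi$, and $M\vphi$ is symmetric if $\vphi$ is.
\item If $\bx$ fits $B$ at level~$\gamma$, then $|M\vphi(\bx)-E_B\vphi|\le\gamma$ for every symmetric $\vphi$ with values in $[0,1]$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas. The first concerns one stream, whose index we drop. Let $t,s\ge1$ be integers and $t'=t+s$. Under hypothesis $i\in\{0,1\}$, let $p_i(y)$ be the density of $t$ observations, and let $g_i(x)$ be the mass function of~$X$, the rounded value of $\lambda(t')$. Only integers~$x$ with $g_0(x)>0$ and points~$y$ with $p_0(y)p_1(y)>0$ are considered. For a function $\kappa(x,y)$ we write $g_i\kappa=\sum_xg_i(x)\kappa(x,\cdot)$. As usual, $\chi^2(q\|p)=\int(q-p)^2/p$.

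\begin{lemma}\label{lem:one}
Assume \eqref{A}. There are $C_1,c_1>0$, depending only on $\eta$ and $\sigma$, such that if $s^2\ge C_1t'\log t'$, then there are probability densities $\kappa(x,\cdot)$ satisfying, for $i=0$ and~$1$,
\[
g_i\kappa=p_i\quad\text{and}\quad\sum_x(1+x^2)\,g_i(x)\,\chi^2(\kappa(x,\cdot)\|p_i)\le e^{-c_1s^2/t'} .
\]
\end{lemma}

\noindent\textbf{Proof.} The idea is that $X$ usually identifies the true hypothesis so reliably that we can output an almost fresh sample from it. Two kinds of exception need care: values of $X$ that are inconclusive, and outputs that are more conclusive than a typical~$X$.

Call a quantity \textit{negligible} if it is $O(t'^5e^{-cs^2/t'})$. When $C_1$ is large, a negligible quantity is smaller than any prescribed constant and at most $e^{-cs^2/(2t')}$. Let $S=S(y)=\log(p_1/p_0)$ and put
\[
a=\frac{\eta^2}{8\sigma^2},\qquad w=2\sigma\sqrt{t'},\qquad\theta_0=\frac{as}{2\sigma^2t'},\qquad h_i=tI_i+as .
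\]
We take $C_1$ large enough that $w+5\le as/8$. Note that $\theta_0as$ is a constant multiple of $s^2/t'$.

From $\psi(0)=\psi(1)=0$ and $\psi''\le\sigma^2$ we get $I_i\le\sigma^2/2$. Hence $a\le\eta/16$ and $\theta_0<1/2$. Also $\psi(\eta/\sigma^2)\le-4a$, so by convexity
\begin{equation}\label{psi}
-\psi(\theta)\ge4a\min(\theta,1-\theta),\qquad0\le\theta\le1 .
\end{equation}
Let $P_\theta$ be the law under which $n$ observations have density $e^{\theta\lambda(n)-n\psi(\theta)}$ relative to the null law; for $\theta=0,1$ it gives the two hypotheses. By Chebyshev's inequality,
\begin{equation}\label{cheb}
P_\theta(|\lambda(n)-n\psi'(\theta)|\le w)\ge3/4\qquad(n\le t').
\end{equation}
Rounding gives $e^{x-1/2}\le g_1(x)/g_0(x)\le e^{x+1/2}$. Interchanging the hypotheses replaces $\lambda$, $X$, $\psi(\theta)$ by $-\lambda$, $-X$, $\psi(1-\theta)$, so every statement below has a mirror image.

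\medskip\noindent\textit{Step 1: inconclusive inputs.} Let $\mI=\{x:-h_0-2<x<h_1+2\}$, and for $x\in\mI$ define $\delta_x$ by
\[
\delta_x^{-1}=\int\min\{p_0/g_0(x),\,p_1/g_1(x)\} .
\]
We claim that $\delta_x\le3e^{-2\theta_0as}$. By the mirror symmetry we may suppose $x\le t\psi'(1/2)$. Choose $\theta\in[\theta_0,1/2]$ to minimize $|t\psi'(\theta)-x-w|$, and consider the event $|S-t\psi'(\theta)|\le w$. On it there are three cases.
\begin{itemize}
\item If $t\psi'(\theta)=x+w$, then $0\le S-x\le2w$.
\item If $t\psi'(\theta)>x+w$, then $\theta=\theta_0$ and $t\psi'(\theta)\le-tI_0+as/2$, so that $0\le S-x\le3as/2+w+2$.
\item If $t\psi'(\theta)<x+w$, then $\theta=1/2$ and $|S-x|\le2w$.
\end{itemize}
In each case $(i-\theta)(S-x)\ge-2\theta as$ for both $i=0$ and $i=1$. With $p_\theta$ the density of $t$ observations under $P_\theta$, we have
\[
p_i=p_\theta\,e^{(i-\theta)S+t\psi(\theta)},\qquad g_i(x)\le e^{(i-\theta)x+t'\psi(\theta)+1/2}.
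\]
By \eqref{psi}, $p_i/g_i(x)\ge p_\theta e^{2\theta as-1/2}$ on the event, and \eqref{cheb} proves the claim. Since $|x|=O(t')$ on~$\mI$,
\begin{equation}\label{inner}
\sum_{x\in\mI}(1+x^2)\delta_x\quad\text{is negligible.}
\end{equation}

\medskip\noindent\textit{Step 2: extreme outputs.} Let $k$ range over the integers $k>h_1$ with $q_k:=P_1(\lceil S\rceil=k)>0$. Let $\theta_k$ be the least number in $[\theta_0,\infty)$ for which
\[
z_k:=t'\psi'(1+\theta_k)\ge k+w+4 .
\]
To see that it exists, let $z^*\in[\eta,\infty]$ be the essential supremum of $\lambda(1)$. Then $\psi'(\theta)\to z^*$ as $\theta\to\infty$, while $k-1<tz^*$ and $sz^*\ge w+5$. Put $\mU_k=\{x:|x-z_k|\le w+1/2\}$, so that $x>k+3$ on~$\mU_k$. Chernoff's bound and \eqref{cheb} give
\[
q_k\le e^{t\psi(1+\theta_k)-\theta_k(k-1)},\qquad g_1(\mU_k)\ge\tfrac34e^{t'\psi(1+\theta_k)-\theta_k(z_k+w)} .
\]
Either $z_k-k=w+4$, or $\theta_k=\theta_0$ and $z_k\le t'I_1+as/2$. In both cases $z_k-k\le sI_1-as/2$. Using $\psi(1+\theta)\ge\theta I_1$, we obtain
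\[
q_k/g_1(\mU_k)\le\tfrac43\exp\{-\theta_k(sI_1-z_k+k-w-1)\}\le\tfrac43e^{-\theta_kas/4}.
\]
Next, $k\le z_k\le\sigma^2t'(1+\theta_k)$. Hence $1+x^2=O(t'^2(1+\theta_k)^2)$ on $\mU_k$, and $\sum_ke^{-\theta_k}=O(t')$. As $as/8\ge5$, we have $(1+\theta_k)^2e^{-\theta_kas/4}\le e^{-\theta_k}e^{-\theta_0as/8}$. Therefore
\begin{equation}\label{outer}
\sum_k\frac{q_k}{g_1(\mU_k)}\max_{x\in\mU_k}(1+x^2)\quad\text{is negligible.}
\end{equation}

\medskip\noindent\textit{Step 3: the kernel.} Let $\bar p_1=p_1\wedge e^{h_1}p_0$ and $\bar p_0=p_0\wedge e^{h_0}p_1$. Define
\begin{align*}
\kappa^\circ(x,y)&=\one\{x\in\mI\}\,\delta_x\min\{p_0(y)/g_0(x),\,p_1(y)/g_1(x)\},\\
\kappa^+(x,y)&=\one\{x\in\mU_k\}\,(p_1(y)-\bar p_1(y))/g_1(\mU_k),\qquad k=\lceil S(y)\rceil,
\end{align*}
with $\kappa^+=0$ when $S(y)\le h_1$. Let $\kappa^-$ be the mirror image of~$\kappa^+$. The bounds on $g_1/g_0$ give
\[
g_1\kappa^+=p_1-\bar p_1,\qquad g_0\kappa^+\le e^{-2}\bar p_0,\qquad g_i\kappa^\circ\le e^3\bar p_i\sum_{x\in\mI}\delta_x .
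\]
By these relations, their mirror images and \eqref{inner}, the remainders $r_i=p_i-g_i(\kappa^\circ+\kappa^++\kappa^-)$ satisfy $\bar p_i/2\le r_i\le\bar p_i$. Since $e^{-h_0}\le\bar p_1/\bar p_0\le e^{h_1}$, it follows that
\begin{equation}\label{r}
r_1\le2e^{h_1}r_0,\qquad r_0\le2e^{h_0}r_1 .
\end{equation}
The mass not yet assigned in row~$x$ is $b_0(x)+b_1(x)$, where
\[
b_1(x)=\one\{x\ge h_1+2\}\Big(1-\int\kappa^+(x,\cdot)\Big)
\]
and $b_0$ is its mirror image. By \eqref{outer}, $\sup_x\int\kappa^\pm(x,\cdot)$ is negligible, so $0\le b_i\le1$. Put $G_{il}=\sum_xg_i(x)b_l(x)$. We have
\[
P_1(X<h_1+2)\le P_1(\lambda(t')-t'I_1\le-s\eta/2)\le e^{-as^2/t'},
\]
so $1-G_{11}$ is negligible, and likewise $1-G_{00}$. The bounds on $g_1/g_0$ also give
\begin{equation}\label{G}
G_{11}\ge2e^{h_1}G_{01},\qquad G_{00}\ge2e^{h_0}G_{10}.
\end{equation}
Thus the system $G_{i0}v_0+G_{i1}v_1=r_i$, $i=0,1$, has positive determinant. By Cramer's rule, \eqref{r} and \eqref{G}, its solutions $v_0(y)$ and $v_1(y)$ are nonnegative. In particular $v_i\le\bar p_i/G_{ii}$. Integrating the system and using $\int r_i=G_{i0}+G_{i1}$ shows that $\int v_0=\int v_1=1$. Therefore
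\[
\kappa(x,y)=(\kappa^\circ+\kappa^++\kappa^-)(x,y)+b_0(x)v_0(y)+b_1(x)v_1(y)
\]
is a probability density in~$y$ for each~$x$, and $g_i\kappa=p_i$.

\medskip\noindent\textit{Step 4: the divergence.} By the mirror symmetry take $i=1$. Let
\[
\|f\|^2=\sum_x(1+x^2)g_1(x)\int f(x,\cdot)^2/p_1 .
\]
We must show that $\|\kappa-p_1\|^2$ is negligible. Write
\[
\kappa-p_1=\kappa^\circ+\kappa^++\kappa^-+b_1(v_1-p_1)-(1-b_1)p_1+b_0v_0 .
\]
It suffices to bound each term. Since $g_1(x)\kappa^\circ(x,\cdot)\le\delta_xp_1$, the sum in \eqref{inner} bounds $\|\kappa^\circ\|^2$. Since $g_1\kappa^\pm\le p_1$,
\[
\|\kappa^\pm\|^2\le\int\max_x\,(1+x^2)\kappa^\pm(x,\cdot),
\]
which is negligible by \eqref{outer} and its mirror image. By \eqref{A}, $E_iX^4=O(t'^4)$. The bound $v_1\le p_1/G_{11}$ and the Cauchy--Schwarz inequality then give
\[
\|b_1(v_1-p_1)\|^2\le Ct'^2(G_{11}^{-1}-1),\qquad\|(1-b_1)p_1\|^2\le Ct'^2(1-G_{11})^{1/2}.
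\]
Finally, $g_1(x)\le e^{-h_0}g_0(x)$ wherever $b_0(x)>0$, and $v_0\le2\bar p_0$. So
\begin{multline*}
\|b_0v_0\|^2\le Ct'^2e^{-h_0}\int\bar p_0^2/p_1=Ct'^2E_0e^{-|S+h_0|}\\
\le Ct'^2e^{t\psi(-\theta_0)-\theta_0h_0}\le Ct'^2e^{-3\theta_0as/4}.
\end{multline*}
All of these bounds are negligible.\qed

\bigskip

Each stream contributes a small divergence, but their sum may be huge when $J$ is large. The next lemma shows that the contributions do not add up once the order of the streams is forgotten. For the case $\sum_j\zeta_j=0$ see \citet[][Theorem~1.2]{HNW24}.

\begin{lemma}\label{lem:perm}
Let $p$ and $\kappa_j=(1+\zeta_j)p$, $j\in[N]$, be probability densities. Let $\bar\kappa$ be the law of independent draws from $\kappa_1,\ldots,\kappa_N$, arranged in uniformly random order. With norms in $L^2(p)$, put
\[
\tau=\frac1N\Big(\sum_j\|\zeta_j\|^2+\Big\|\sum_j\zeta_j\Big\|^2\Big).
\]
If $\tau\le1/6$, then $\chi^2(\bar\kappa\|p^{\otimes N})\le14\tau$.
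\end{lemma}

\noindent\textbf{Proof.} With $\pi$ a uniformly random permutation,
\[
\bar\kappa/p^{\otimes N}=\sum_{I\subseteq[N]}E_\pi\prod_{j\in I}\zeta_{\pi(j)}(y_j).
\]
The terms are orthogonal, because each $\zeta_j$ has mean~$0$ under~$p$. Let $H$ be the Gram matrix of the~$\zeta_j$. A term with $|I|=k$ has squared norm
\[
\frac1{k!}\binom Nk^{-2}\sum_{|I'|=|I''|=k}\operatorname{per}H_{I',I''},
\]
where $\operatorname{per}$ is the permanent. Let $\xi$ be a circularly symmetric complex normal vector with covariance~$H$, and let $e_k$ be the $k$th elementary symmetric polynomial. By Wick's formula the sum of permanents equals $E|e_k(\xi)|^2$. Hence
\[
\chi^2(\bar\kappa\|p^{\otimes N})=\sum_{k=1}^N\frac{E|e_k(\xi)|^2}{k!\binom Nk}.
\]
Put $\Xi=(\sum_j|\xi_j|^2+|\sum_j\xi_j|^2)/N$. For complex $z$ with $|z|=r$,
\[
\prod_j|1+z\xi_j|^2\le\exp\Big(2r\Big|\sum_j\xi_j\Big|+r^2\sum_j|\xi_j|^2\Big)\le e^{1+r^2N\Xi}.
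\]
Cauchy's coefficient estimate with $r^2=k/(N\Xi)$ gives
\[
|e_k(\xi)|^2\le e^{k+1}(N\Xi/k)^k\le e^{k+1}\binom Nk\Xi^k .
\]
Now $\Xi$ is a sum of exponential variables with total mean~$\tau$, so Minkowski's inequality gives $E\Xi^k\le k!\,\tau^k$. The divergence is therefore at most $e^2\tau/(1-e\tau)\le14\tau$.\qed

\bigskip

\noindent\textbf{Proof of Proposition~\ref{prop}.} Let $t'=t^+(\gamma)$ and $s=t'-t$, and note that $\Lambda\ge\log2$. For $C_0\ge1$ we have
\[
s^2/t'\ge\tfrac12\min(s^2/t,\,s)\ge C_0\Lambda/2,\qquad\log t'\le\Lambda+\log(6C_0\Lambda).
\]
So if $C_0$ is large, Lemma~\ref{lem:one} applies and $\varrho:=e^{-c_1s^2/t'}\le\gamma^3/(140K)$. Let $M$ apply the kernel of that lemma independently to each stream, using the same kernel within each group. Part~(1) is then immediate.

For part~(2), consider a block~$b$ to which $B$ assigns hypothesis~$i$, and put $\zeta_x=\kappa(x,\cdot)/p_i-1$. Since $\sum_xg_i(x)\zeta_x=0$, the Cauchy--Schwarz inequality gives, in $L^2(p_i)$,
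\[
\Big\|\sum_{j\in b}\zeta_{x_j}\Big\|^2=\Big\|\sum_x(N_b(x)-|b|g_i(x))\zeta_x\Big\|^2\le|b|Q_b\varrho .
\]
For an integer $N\ge0$ and real $\mu\ge0$ we have $N\le2\mu+(N-\mu)^2$. Hence $N_b(x)\le(2+Q_b)(1+x^2)|b|g_i(x)$, and so $\sum_{j\in b}\|\zeta_{x_j}\|^2\le|b|(2+Q_b)\varrho$. The quantities $\tau_b$ of Lemma~\ref{lem:perm} for the blocks therefore satisfy
\[
\sum_b\tau_b\le2\varrho\,(2K+Q(B))\le20K\varrho/\gamma\le\gamma^2/7 .
\]
Because $\vphi$ is symmetric, $M\vphi(\bx)$ does not change if the outputs are randomly permuted within each block. Kullback--Leibler divergence is additive over blocks and is at most $\chi^2$ on each. By Lemma~\ref{lem:perm}, the divergence of the permuted output from $P_B$ is thus at most $2\gamma^2$. Pinsker's inequality completes the proof.\qed

\section{Number of signals known exactly}\label{sec:m}

In this section $K=1$ and $\mP=\mP_m$ with $m\in[J-1]$. A symmetric function then has the same expectation under all $A\in\mP_m$, and we denote it by~$E$.

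For an integer $n\ge1$ and $p\in(0,1]$, set
\[
\eps=1/(8n),\qquad\gamma_k=p\eps^k,\qquad n_0=n,\qquad n_k=n_{k-1}^+(\gamma_k).
\]
The \textit{fit rule} $T(n,p)$ takes successive new batches of sizes $n_1,n_2,\ldots$. If the $k$th batch fits some $B\in\mP_m$ at level~$\gamma_k$, the rule stops with probability $1-\eps$. In all other cases it takes the next batch. By \eqref{fit}, the probability of continuing after any given batch lies between $\eps$ and~$2\eps$, so the rule nearly always looks at the data only once.

For a distribution $F$ on the positive integers, the rule $T_F$ draws $N$ from~$F$ before sampling and then uses $T(N,F\{N\})$.

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

\begin{theorem}\label{thm:m}
Assume \eqref{A}, $K=1$ and $\mP=\mP_m$. Let $F$ have finite mean~$\bar n$, and let $(T',D')$ be any symmetric procedure such that $T'$ has law~$F$.
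\begin{enumerate}[(1)]
\item For all $A\in\mP_m$, $E_AT_F\le\bar n+C\sqrt{\bar n\log(2\bar n)}$.
\item There is a decision rule $D$ at time $T_F$ such that
\[
P_A(D=d)=P_A(D'=d)\quad\text{for all $A\in\mP_m$ and $d\subseteq[J]$.}
\]
\item Let $D_m$ reject the $m$ nulls with the largest $\lambda^j(T_F)$, breaking ties at random. If $D'$ always rejects exactly $m$ nulls, then
\[
P_A(|D_m\setminus A|\ge k)\le P_A(|D'\setminus A|\ge k)\quad\text{for all $A\in\mP_m$ and all $k$.}
\]
\end{enumerate}
\end{theorem}

In part~(3) neither the stopping rule nor the decision refers to a metric. Among symmetric procedures that make $m$ rejections and have sample size law~$F$, none does better than $(T_F,D_m)$ on any increasing function of the number of errors.

\begin{lemma}\label{lem:exact}
Assume \eqref{A}, $K=1$ and $\mP=\mP_m$.
\begin{enumerate}[(1)]
\item $ET(n,p)\le n+C(\sqrt{n\Lambda}+\Lambda)$, where $\Lambda=\log(8n/p)$.
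\item Let $\vphi_d\ge0$, $d\subseteq[J]$, be functions of a batch of size~$n$. Suppose their sum~$\vphi$ is symmetric, $\vphi\le1$, and $E\vphi\ge p$. Then there is a decision rule $D$ at time $T(n,p)$ with $P_A(D=d)=E_A\vphi_d/E\vphi$ for all $A\in\mP_m$ and all~$d$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For part~(1), the definition of $n_1$ gives $n_1\le n+C(\sqrt{n\Lambda}+\Lambda)$. In general $t^+(\gamma)\le2t+C\log(1/\gamma)$. So $n_k\le2n_{k-1}+Ck\Lambda$, and hence $n_k\le2^k(n+C\Lambda)$. Batch~$k$ is taken with probability at most $(2\eps)^{k-1}$. The batches after the first therefore contribute at most $16\eps(n+C\Lambda)\le C\Lambda$ to the expected sample size.

For part~(2), let $M_k$ be the kernel of Proposition~\ref{prop} from size $n_k$ to size $n_{k-1}$ at level~$\gamma_k$. Let $s_k(\bx)\in\{0,1-\eps\}$ be the probability of stopping when the $k$th batch is~$\bx$; this is a symmetric function. Put $r_0=E\vphi$ and $r_k=r_{k-1}(1-Es_k)$. Then $r_k/r_0$ is the probability of going beyond batch~$k$, and $p\eps^k\le r_k\le(2\eps)^k$.

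Starting from $\vphi_d^0=\vphi_d$, we construct functions $\vphi_d^k\ge0$ of a batch of size~$n_k$ whose sum $\vphi^k$ is symmetric, is at most~$1$, and has mean~$r_k$. They represent the part of the target law that remains to be produced after batch~$k$. Suppose the $\vphi_d^{k-1}$ are given. If $s_k(\bx)>0$, then $\bx$ fits some $B\in\mP_m$, and Proposition~\ref{prop}(2) gives
\[
M_k\vphi^{k-1}(\bx)\ge r_{k-1}-\gamma_k\ge(1-\eps)r_{k-1}=r_{k-1}s_k(\bx)>0 .
\]
On stopping at batch~$k$ with data~$\bx$, choose $D=d$ with probability
\[
w_d^k(\bx)=M_k\vphi_d^{k-1}(\bx)/M_k\vphi^{k-1}(\bx).
\]
Define $\vphi_d^k=M_k\vphi_d^{k-1}-r_{k-1}s_kw_d^k$, where the last term is $0$ if $s_k=0$. By the inequality above, $\vphi_d^k\ge0$. The sum $\vphi^k=M_k\vphi^{k-1}-r_{k-1}s_k$ has the three required properties. By Proposition~\ref{prop}(1) and the independence of the batches,
\[
E_A\vphi_d^{k-1}-E_A\vphi_d^k=r_{k-1}E_A(s_kw_d^k)=r_0\,P_A(\text{stop at batch }k,\ D=d).
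\]
Summing over $k$ and using $0\le E_A\vphi_d^k\le r_k\to0$ gives the result.\qed

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:m}.} For part~(1), let $\Lambda=\log(8N/F\{N\})$. A distribution on the positive integers with mean~$\bar n$ has entropy at most $\log(e\bar n)$. So $E\Lambda\le\log(8e\bar n^2)$. Now apply Lemma~\ref{lem:exact}(1) and the bound $E\sqrt{N\Lambda}\le\sqrt{\bar nE\Lambda}$.

For part~(2), given $N=n$, apply Lemma~\ref{lem:exact}(2) with
\[
\vphi_d=P(T'=n,\ D'=d\mid\text{data}).
\]
Here $E\vphi=F\{n\}$, so $P_A(N=n,D=d)=P_A(T'=n,D'=d)$. Sum over~$n$.

Part~(3) uses the exchange argument of \citet{BG52}. Under the uniform prior on~$\mP_m$, the posterior probability of~$A$ at time~$T_F$ is proportional to $\exp\sum_{j\in A}\lambda^j(T_F)$. Consider the loss $\one\{|d\setminus A|\ge k\}$. Suppose that $i\notin d$, $j\in d$ and $\lambda^i(T_F)\ge\lambda^j(T_F)$, and replace $j$ by~$i$ in~$d$. Pair each $A$ that contains $i$ but not~$j$ with the set obtained by swapping them. The replacement exchanges the two losses in each pair, and gives the smaller loss to the more probable set. The other losses are unchanged. Hence $D_m$ minimizes the posterior loss among sets of size~$m$. Its Bayes risk is therefore at most that of the rule~$D$ of part~(2), which equals that of~$D'$. Both $(T_F,D_m)$ and $(T',D')$ are symmetric, so their risks are constant on~$\mP_m$.\qed

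\bigskip

To apply the theorem, choose a symmetric procedure in $\Delta(\alpha,\beta)$ with expected sample size at most $N^*(\alpha,\beta)+1$. Parts~(1) and~(2) then give the following.

\begin{corollary}\label{cor:m}
Assume \eqref{A}, $K=1$ and $\mP=\mP_m$. Consider FDR/FNR, pFDR/pFNR, or any symmetric metric, and suppose $N^*=N^*(\alpha,\beta)$ is finite. Then there are $F$ and $D$ such that $(T_F,D)\in\Delta(\alpha,\beta)$ and
\[
E_AT_F\le N^*+C\sqrt{N^*\log(2N^*)}\quad\text{for all }A\in\mP_m .
\]
Thus $E_AT_F\sim N^*$ whenever $N^*\to\infty$, however $J$, $m$, $\alpha$, $\beta$ and the metric vary.
\end{corollary}

If a constant factor in the error levels is acceptable, $F$ can be replaced by one number. A symmetric procedure with $ET'\le(1-p)n$ has $P(T'\le n)\ge p$. Apply Lemma~\ref{lem:exact}(2) with $\vphi_d=P(T'\le n,D'=d\mid\text{data})$. For every such procedure, the single rule $T(n,p)$ then admits a decision with $P_A(D=d)\le P_A(D'=d)/p$.

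\subsection{Choosing the planned sample size}

The same tools describe $N^*$ through a fixed-sample quantity. Fix a symmetric metric and put the uniform prior on~$\mP_m$. Call a batch \textit{$(\alpha,\beta)$-conclusive} if some decision has posterior expected losses at most $\alpha$ and~$\beta$. Let $\nu(\alpha,\beta)$ be the least size at which a batch is $(\alpha,\beta)$-conclusive with probability at least~$1/2$.

\begin{corollary}\label{cor:median}
Assume \eqref{A}, $K=1$ and $\mP=\mP_m$, and let the metric be symmetric.
\begin{enumerate}[(1)]
\item If $\nu=\nu(\alpha,\beta)$ is finite, then $T(\nu,1/2)$ with a suitable decision rule lies in $\Delta(\alpha,\beta)$. Hence $N^*(\alpha,\beta)\le\nu+C\sqrt{\nu\log(2\nu)}$.
\item If $p\in(0,1)$ and $n$ is an integer with $(1-p)n>N^*(\alpha,\beta)$, then $\nu(6\alpha/p,6\beta/p)\le n^+(p/10)$.
\item Consider any sequence of such problems, with $\eta$ and $\sigma$ fixed. If $\nu(\alpha,\beta)\to\infty$ and $\nu(x\alpha,x\beta)\sim\nu(\alpha,\beta)$ for each fixed $x>1$, then $N^*(\alpha,\beta)\sim\nu(\alpha,\beta)$.
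\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} For part~(1), let $(\vphi_d)$ be uniform on the decisions that make the batch conclusive, and let it vanish if there are none. Lemma~\ref{lem:exact} gives a decision rule with $\mte_{i,A}=\sum_dL_i(A,d)E_A\vphi_d/E\vphi$. By symmetry this does not depend on~$A$. So it equals its prior average, which is at most $\alpha$ for $i=1$ and at most $\beta$ for $i=2$.

For part~(2), take a symmetric $(T',D')\in\Delta(\alpha,\beta)$ with $ET'\le(1-p)n$. Let $\vphi_d=P(T'\le n,D'=d\mid\text{data})$, so that $E\vphi\ge p$. Take one batch of size $n^+(p/10)$. If it fits some $B\in\mP_m$ at level $p/10$, then $M\vphi\ge0.9p$, and we choose $d$ with probability $M\vphi_d/M\vphi$. By Proposition~\ref{prop}(1), the expected losses restricted to this event are at most $\alpha/(0.9p)$ and $\beta/(0.9p)$. Apply Markov's inequality to the two posterior expected losses of the chosen decision. The batch is then $(6\alpha/p,6\beta/p)$-conclusive with probability at least $1-0.1-2/5.4>1/2$.

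In part~(3), part~(1) gives $\limsup N^*/\nu\le1$, and part~(2) gives $\liminf N^*/\nu\ge1-p$ for each fixed~$p$.\qed

\bigskip

Stopping on small posterior risk is classical \citep{Lorden67}. The corollary adds that, under the condition in part~(3), the optimal sequential sample size is governed by the median of the posterior risk, for any~$J$. The size of a fixed-sample design is governed by its mean. Moreover, $\nu$ is defined by an event of probability about~$1/2$, so it can be estimated without simulating rare errors.

\section{Bounds on the number of signals and other prior information}\label{sec:P}

We now allow any number $K$ of groups and any invariant class~$\mP$. This includes $\mP_{\ell,u}$, and $\mP_{0,J}$ represents no prior information. The sample size of a competitor may now depend on the unknown signal set, and our rule must follow it.

A \textit{plan} is a family $F=(F_B)_{B\in\mP}$ of distribution functions on the positive integers. Given $\delta\in(0,1]$, set $t_0=0$, $t_1=1$ and
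\[
\gamma_i=\delta/(20t_i^3),\qquad t_{i+1}=t_i^+(\gamma_i)\qquad(i\ge1).
\]
The \textit{planned fit rule} $T_{F,\delta}$ runs in independent rounds. A round begins by drawing $U$ uniformly from $(0,1)$, and it uses only the observations taken after it begins. Its $i$th stage occurs when it has collected $t_{i+1}$ observations per stream. At that stage, call $B\in\mP$ \textit{due} if these observations fit $B$ at level~$\gamma_i$ and $U\le F_B(t_i)$. Then:
\begin{enumerate}[(i)]
\item if no set is due, the round continues to its next stage;
\item if some due set $B$ has $U>F_B(t_{i-1})+2\gamma_i$, sampling stops;
\item otherwise, a new round begins.
\end{enumerate}

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

\begin{theorem}\label{thm:P}
Assume \eqref{A} and let $\delta\in(0,1]$. Let $(T',D')$ be any symmetric procedure such that, under each $A\in\mP$, $T'$ has distribution function $F_A$ with finite mean~$n_A$.
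\begin{enumerate}[(1)]
\item For all $A\in\mP$, with $\Lambda_A=\log(2Kn_A/\delta)$,
\[
E_AT_{F,\delta}\le(1+\delta)n_A+C\big(\sqrt{n_A\Lambda_A}+\Lambda_A\big).
\]
\item There is a decision rule $D$ at time $T_{F,\delta}$ such that
\[
P_A(D=d)\le(1+\delta)P_A(D'=d)\quad\text{for all $A\in\mP$ and $d\subseteq[J]$.}
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Let $M_i$ be the kernel of Proposition~\ref{prop} from size $t_{i+1}$ to size~$t_i$ at level~$\gamma_i$. Put $\Phi_i=P(T'\le t_i\mid\text{data})$. Both $\Phi_i$ and $\Phi_{i-1}$ are symmetric functions of a batch of size~$t_i$. So if the data~$\bx$ at stage~$i$ fit $B\in\mP$, then
\begin{equation}\label{close}
|M_i\Phi_i(\bx)-F_B(t_i)|\le\gamma_i,\qquad|M_i\Phi_{i-1}(\bx)-F_B(t_{i-1})|\le\gamma_i .
\end{equation}
Fix $A\in\mP$ and consider one round. Let $N=\min\{n:F_A(n)\ge U\}$, which has mean~$n_A$, and define $i^*$ by $t_{i^*-1}<N\le t_{i^*}$.

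We first bound the probability that the round stops sampling. Suppose the data fit $A$ at every stage. Suppose also that $U$ lies in none of the intervals
\[
(F_A(t_i),\,F_A(t_i)+2\gamma_i],\qquad(F_A(t_{i-1}),\,F_A(t_{i-1})+2\gamma_i],\qquad i\ge1 .
\]
If the data fit $B$ at a stage $i<i^*$, then \eqref{close} gives $F_B(t_i)\le F_A(t_i)+2\gamma_i<U$. So no set is due before stage~$i^*$. At stage~$i^*$ the set $A$ is due and satisfies~(ii). By \eqref{fit} and $t_i\ge i$,
\begin{equation}\label{success}
P_A(\text{the round stops sampling})\ge1-5\sum_i\gamma_i\ge1-\frac\delta2\ge\frac1{1+\delta}.
\end{equation}

For part~(1), let $\Lambda(t)=\log(2Kt/\delta)$ and $\omega(t)=\sqrt{t\Lambda(t)}+\Lambda(t)$. The function $\omega$ is increasing and concave on $[1,\infty)$, and $t_{i+1}\le t_i+C\omega(t_i)$ for $i\ge1$. Since $t+C\omega(t)\le C(t+\Lambda(t))$, we also have $\omega(t+C\omega(t))\le C\omega(t)$. It follows that
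\[
t_{i^*+1}\le N+C\omega(N)\quad\text{and}\quad t_{i+2}\le Ct_i\Lambda(1)\quad(i\ge1).
\]
The round goes past a stage $i\ge i^*$ only if the data fail to fit $A$ at that stage. By \eqref{fit} and Jensen's inequality, its expected length is at most
\[
Et_{i^*+1}+\sum_i\gamma_it_{i+2}\le n_A+C\omega(n_A).
\]
The rounds are i.i.d., so Wald's identity and \eqref{success} prove part~(1).

For part~(2), let $\vphi_{i,d}=P(t_{i-1}<T'\le t_i,\ D'=d\mid\text{data})$ and $\vphi_i=\sum_d\vphi_{i,d}=\Phi_i-\Phi_{i-1}$. If sampling stops at stage~$i$ with data~$\bx$, then (ii) and \eqref{close} imply
\[
M_i\Phi_{i-1}(\bx)+\gamma_i<U\le M_i\Phi_i(\bx)+\gamma_i .
\]
This interval has length $M_i\vphi_i(\bx)$, which is therefore positive. On stopping, choose $D=d$ with probability $M_i\vphi_{i,d}(\bx)/M_i\vphi_i(\bx)$. The interval does not depend on which set was due, and $U$ is independent of the data. So, given the data, the round stops sampling at stage~$i$ with probability at most $M_i\vphi_i(\bx)$. Consequently
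\[
P_A(\text{the round stops sampling and }D=d)\le\sum_iE_AM_i\vphi_{i,d}=P_A(D'=d),
\]
by Proposition~\ref{prop}(1). Dividing by the probability in \eqref{success} proves part~(2).\qed

\bigskip

The factor $1+\delta$ can be absorbed so that the nominal levels hold exactly.

\begin{corollary}\label{cor:P}
Assume \eqref{A} and let the metric be symmetric. Let $(T',D')\in\Delta(\alpha,\beta)$ be symmetric, with $n_A=E_AT'$. Let $\bar N$ be a finite number with $\bar N\ge\max_An_A$ and $\bar N>N^*(\alpha/2,\beta/2)$, and put $\Lambda=\log(2K\bar N)$. Then some planned fit rule~$T$ has a decision rule with error metrics strictly below $\alpha$ and~$\beta$ on~$\mP$, and
\[
E_AT\le n_A+C\big(\sqrt{n_A\Lambda}+\Lambda\big)\quad\text{for all }A\in\mP .
\]
\end{corollary}

\noindent\textbf{Proof.} Let $\delta=1/(2\bar N)$. With probability $2\delta$, replace $(T',D')$ by a symmetric procedure in $\Delta(\alpha/2,\beta/2)$ whose expected sample sizes are at most~$\bar N$. The mixture lies in $\Delta((1-\delta)\alpha,(1-\delta)\beta)$, and its expected sample size under $A$ is at most $n_A+1$. Apply Theorem~\ref{thm:P} to it, noting that $(1+\delta)(1-\delta)<1$ and $\delta(n_A+1)\le1$.\qed

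\bigskip

In particular, if $N^*(\alpha/2,\beta/2)$ is finite, we may take $\max_An_A\le N^*+1$, where $N^*=N^*(\alpha,\beta)$, and $\bar N=N^*(\alpha/2,\beta/2)+1$. This gives a planned fit rule which, with its decision, lies in $\Delta(\alpha,\beta)$ and satisfies
\begin{equation}\label{minimax}
\max_{A\in\mP}E_AT\le N^*+C\big(\sqrt{N^*\Lambda}+\Lambda\big).
\end{equation}
It is first-order minimax among all procedures whenever $\Lambda=o(N^*)$. Since $\bar N$ enters only through its logarithm, crude bounds on it suffice.

\subsubsection{FDR/FNR control}

\begin{corollary}\label{cor:fdr}
Assume \eqref{A} and let $\alpha,\beta\in(0,1)$. For every $J$ and every invariant~$\mP$, some planned fit rule, with a suitable decision, controls FDR and FNR at levels $\alpha$ and~$\beta$ and satisfies \eqref{minimax} with
\[
\Lambda=\log\big(2K\log(3/(\alpha\wedge\beta))\big).
\]
\end{corollary}

\noindent\textbf{Proof.} It suffices to show that $N^*(\alpha/2,\beta/2)\le C\log(3/(\alpha\wedge\beta))$. Let $\eps=(\alpha\wedge\beta)/4$ and $D_0=\{j:\lambda^j(n)>0\}$. By \eqref{psi}, $D_0$ misclassifies each stream with probability at most $e^{n\psi_j(1/2)}\le e^{-2an}$. For $n=\lceil a^{-1}\log(1/\eps)\rceil$, the number $H$ of misclassified streams therefore has mean at most $\eps^2J$. Report $\emptyset$ if $|D_0|\le\eps J$, report $[J]$ if $|D_0|\ge(1-\eps)J$, and report $D_0$ otherwise. In each case both losses are at most $\eps+H/(\eps J)$, so FDR and FNR are at most~$2\eps$.\qed

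\subsubsection{pFDR/pFNR control}

\begin{corollary}\label{cor:pfdr}
Assume \eqref{A}, and let $\alpha,\beta\in(0,1)$ and $\mP=\mP_{\ell,u}$ with $1\le\ell\le u\le J-1$. Some planned fit rule, with a suitable decision, controls pFDR and pFNR at levels $\alpha$ and~$\beta$ and satisfies \eqref{minimax} with
\begin{equation}\label{loglog}
\Lambda=\log\big(2K\log(3J/(\alpha\wedge\beta))\big).
\end{equation}
\end{corollary}

\noindent\textbf{Proof.} Consider the symmetric metric with losses
\[
L_1=\frac V{R\vee1}+\alpha\one\{R=0\},\qquad L_2=\frac W{(J-R)\vee1}+\beta\one\{R=J\}.
\]
The constraints \eqref{pfdr} imply $E_AL_1\le\alpha$ and $E_AL_2\le\beta$. Conversely, the strict versions of these two inequalities imply \eqref{pfdr}, with both probabilities positive. The losses lie in $[0,1]$ and vanish when $D=A\in\mP$. With $n=O(\log(3J/(\alpha\wedge\beta)))$, the decision $D_0$ of the previous proof has $P_A(D_0\ne A)\le(\alpha\wedge\beta)/2$. It therefore controls the new metric at levels $\alpha/2$ and $\beta/2$, and it satisfies \eqref{pfdr}. Now apply Corollary~\ref{cor:P}, with $\bar N=n+1$, to a symmetric procedure that satisfies \eqref{pfdr} and has $\max_An_A\le N^*+1$.\qed

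\subsection{Other error metrics and unequal effect sizes}

The bound on $P_A(D_0\ne A)$ applies equally to any symmetric metric whose losses lie in $[0,1]$ and vanish when $D=A$. So \eqref{minimax} holds with \eqref{loglog} for all such metrics. They include FWE, the generalized error rates of \citet{SF19}, and false discovery exceedance. The number of streams then enters only through $\log K+\log\log J$.

For normal streams, the number of distinct effect sizes does not matter to first order. Suppose stream~$j$ tests $N(0,1)$ against $N(\mu_j,1)$, where $0<\mu_-\le\mu_j\le\mu_+$. Let $\mP=\mP_{\ell,u}$, and let the losses be functions of $(V,W,R)$. Fix $\eps>0$ and round each $\mu_j$ down to the nearest value $\rho_j\mu_j$ of the form $\mu_-(1+\eps)^k$, $k=0,1,\ldots$. The rounded model has
\[
K\le1+\log(\mu_+/\mu_-)/\log(1+\eps)
\]
groups. Its procedures can be run on the original data, by multiplying each observation by $\rho_j$ and adding independent $N(0,1-\rho_j^2)$ noise.

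Conversely, interpolate the partial sums of a rounded stream by independent Brownian bridges. The increments of the resulting Brownian motion over intervals of length $\rho_j^{-2}\le(1+\eps)^2$, multiplied by~$\rho_j$, have the law of the original stream. So the minimax sample size of the rounded model is at most $(1+\eps)^2N^*+1$. Corollaries~\ref{cor:fdr} and~\ref{cor:pfdr} therefore hold with this number in place of~$N^*$ and with the $K$ above, which does not depend on~$J$.

\section{Sharpness of the dependence on the number of groups}\label{sec:sharp}

Let each stream test $N(0,1)$ against $N(1,1)$. Take $K=J$ and $\mP=\mP_{0,1}$, which is a slippage problem. Let $(T_j',D_j')$ be the sequential probability ratio test on stream~$j$. It stops when $|\lambda^j|\ge h$, and reports $\{j\}$ if $\lambda^j\ge h$ and $\emptyset$ otherwise. Both of its error probabilities for stream~$j$ are at most~$e^{-h}$. The law of $T_j'$ is the same for all $j$ and~$A$, so these $J$ procedures share one plan. Let $n$ be its mean. By Wald's identity and the bound of \citet{Lorden70} on the expected overshoot, $n\le2h+C$.

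\begin{theorem}\label{thm:sharp}
In this setting there is an absolute constant $c>0$ with the following property. Let $h\ge1/c$ and $2\le J\le e^{ch}$. Suppose a stopping time~$T$ admits, for each~$j$, a decision rule $D_j$ with $P_A(D_j=d)\le2P_A(D_j'=d)$ for all $A\in\mP_{0,1}$ and all~$d$. Then
\[
E_\emptyset T\ge n+c\sqrt{n\log J}.
\]
\end{theorem}

\noindent\textbf{Proof.} Write $P$ and $E$ for $P_\emptyset$ and $E_\emptyset$, and assume $ET<\infty$. By a change of measure,
\begin{equation}\label{lr}
E\big(1\wedge e^{\lambda^j(T)}\big)\le P(D_j\ne\emptyset)+P_{\{j\}}(D_j=\emptyset)\le4e^{-h}.
\end{equation}
Let $\lambda^*=\max_j\lambda^j(T)$. Summing \eqref{lr} over~$j$ and using Jensen's inequality gives $E(\lambda^*\wedge0)\le\log(4J)-h$. Also $P(\lambda^*>x)\le Je^{-x}$, so $E(\lambda^*\vee0)\le\log J+1$. Write $\lambda^j(t)=Z_t^j-t/2$, where the $Z^j$ are independent standard normal random walks. Then
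\begin{equation}\label{lower}
\tfrac12ET=E\max_jZ_T^j-E\lambda^*\ge h-2\log J-3+E\max_jZ_T^j .
\end{equation}

Let $t=\lfloor h\rfloor$. By Kolmogorov's inequality, $\lambda^1$ stays above $-3h/4$ until time~$t$ with probability at least $1-16/h$. Together with \eqref{lr}, this gives $P(T\le t)\le16/h+4e^{-h/4}\le1/2$ for $h\ge64$.

Let $\mu_J$ be the expected maximum of $J$ independent standard normal variables. Applying Wald's identity to the walk that leads at time $T\wedge t$ gives $E\max_jZ_T^j\ge E\max_jZ_{T\wedge t}^j$. Moreover,
\[
\mu_J\sqrt t=E\max_jZ_t^j\le E\max_jZ_{T\wedge t}^j+P(T<t)\,\mu_J\sqrt t .
\]
Thus $E\max_jZ_T^j\ge\mu_J\sqrt t/2\ge c'\sqrt{h\log J}$ for an absolute constant $c'>0$. By \eqref{lower} and $n\le2h+C$,
\[
ET\ge n-C-4\log J+2c'\sqrt{h\log J}.
\]
If $c$ is small enough, then $C+4\log J\le c'\sqrt{h\log J}$ and $n\le3h$, and the result follows.\qed

\bigskip

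Theorem~\ref{thm:P} with $\delta=1/n$ supplies such a stopping time, with excess $O(\sqrt{n\log(Jn)}+\log J)$. The two bounds have the same order when $n\le J\le e^{ch}$. For $J=\lfloor e^{ch}\rfloor$, the excess is at least a fixed fraction of~$n$. Each of the $J$ metrics that count errors in one stream only can then be controlled with the same plan, but no single stopping rule serves all of them to first order.

\section{Discussion}\label{sec:disc}

\subsection*{Summary}

Under \eqref{A}, we have answered the first-order form of the question of \citet{HB21}. If the problem is symmetric within $K$ groups and $\log K$ is small compared with the sample size, then efficient stopping rules for different metrics need differ only in their planned sample size distributions. With one group and a known number of signals, decision laws are reproduced exactly. In general they are dominated up to a factor $1+\delta$, which Corollary~\ref{cor:P} removes from the error levels. The number of streams plays no role in either theorem, and the condition on~$K$ cannot be dropped.

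\subsection*{Limitations and open questions}

Condition \eqref{A} is stronger than the moment conditions of \citet{HB21}, and it excludes Poisson and exponential streams. For the two main theorems it enters only through Lemma~\ref{lem:one}, so an extension of that lemma would extend them as well. Our error control also needs i.i.d.\ observations within each stream, which theirs does not.

The comparison at each signal set is with symmetric procedures, and the comparison with all procedures is in the minimax sense. The two classes of procedures coincide when $K=J$. Apart from Theorem~\ref{thm:m}(3) and Corollary~\ref{cor:median}, we have not identified the best plan or terminal decision for a given metric. We have made no attempt to optimize the constants, and we do not claim that the fit rules are competitive at small sample sizes.

Finally, our bounds do not resolve differences smaller than $\sqrt{n\log n}$. For fixed~$J$, the metric-specific rules studied by \citet{LS26} are optimal to within a constant. We do not know the smallest possible excess in Theorem~\ref{thm:m}, or whether exact reproduction is possible in Theorem~\ref{thm:P} at the same cost.

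\end{document}
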